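# A Homological Dubovitskii-Milyutin Approach to Set-Valued Constraints of Finite Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Fritz John rule for set-valued optimization problems in normed spaces with several constraints $H_j(x)\cap -D_j\neq\emptyset$, in terms of lower Dini derivatives of all the maps. The maps $H_j$ are upper semicontinuous, and each convex set $D_j$ has interior points relative to a closed affine subspace of finite codimension $d_j$. The rule holds on every convex part of the linearized problem along which the rescaled values of $H_j$ are locally acyclic in degrees below $d_j$, and the rescaled abstract constraint set is locally acyclic in degrees below $\sum_j d_j$. No metric regularity, Lipschitz continuity or convexity of the values is required. No single degree can be omitted, and in separable Banach spaces the condition on $D_j$ cannot be weakened. The case of codimension zero yields the multiplier rule of Khan and Tammer in Banach spaces. A second-order rule is proved when the relevant second-order tangent sets are nonempty.

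*2020 Mathematics Subject Classification.* 90C29, 90C46, 49J53, 55M20.

*Key words.* Set-valued optimization, lower Dini derivative, multiplier rule, Lyusternik theorem, local acyclicity.

## 1. Introduction

Throughout, $X$, $Y$, $Z_i$ $(i\in I:=\{1,\dots,m\})$ and $W_j$ $(j\in J:=\{1,\dots,n\})$ are real normed spaces, and either index set may be empty. We are given closed convex cones $K\subsetneq Y$ and $C_i\subset Z_i$ with nonempty interiors, closed convex sets $D_j\subset W_j$, a set $Q\subset X$, and maps $F:X\rightrightarrows Y$, $G_i:X\rightrightarrows Z_i$, $H_j:X\rightrightarrows W_j$. The problem $(P)$ to be studied is

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in S:=\{x\in Q\mid G_i(x)\cap -C_i\ne\emptyset\ \ \forall i\in I,\ \ H_j(x)\cap -D_j\neq\emptyset\ \ \forall j\in J\}.$$

A pair $(\bar x,\bar y)$ with $\bar x\in S$ and $\bar y\in F(\bar x)$ is a *local weak minimizer* if $F(x)$ misses $\bar y-\operatorname{int}(K)$ for all $x\in S$ near $\bar x$.

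The classical scheme of Dubovitskii and Milyutin [7] admits only one constraint without interior. Building on Walczak [23] and Kotarski [17], Khan and Tammer [15, Theorem 3.2] admitted several. Put $\Omega_j:=\{x\mid H_j(x)\cap -D_j\ne\emptyset\}$ and let $M_j$ be the contingent cone of $\Omega_j$ at $\bar x$. Their rule is

$$t\circ D_lF(\bar x,\bar y)(x)+\sum_i u_i\circ D_lG_i(\bar x,\bar z_i)(x)\ \ge\ s(x)+\sum_j v_j(x)\qquad(x\in X),\tag{1}$$

where $D_l$ is the lower Dini derivative, $s$ is the multiplier of $Q$, and $v_j\in M_j^*$. They assume that the $\Omega_j$ are *optimally positioned*, which means that the contingent cone of their intersection is $\bigcap_j M_j$, and that the $M_j^*$ are of the same or of the opposite sense. The maps $H_j$ thus enter only through their solution sets. Rules containing derivatives of the $H_j$, and second-order multiplier rules, are left open in [15, Remarks 3.8 and 4.7].

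Two methods are commonly used to bring in such derivatives. The metric method assumes metric subregularity, subtransversality or a related qualification condition [3, 9, 16]. The topological method avoids these conditions by using a fixed point theorem. It gives Halkin's rule for finitely many continuous single-valued equations [11], its refinements [4, 13, 25], and the method of tents [5]. For set-valued maps, Sussmann [22] assumes a factorization through linear maps that can be approximated by continuous functions. Roubal [21] recently proved covering theorems for generalized equations from acyclic inverse images of a model, or from a convex process embedded with a continuous remainder. Rules with limiting coderivatives, such as [1], use derivatives at nearby points and are of a different kind.

We develop the topological method for arbitrary upper semicontinuous $H_j$, with hypotheses on their *values*. We introduce a decreasing chain of derivatives $D_l=D_l^{[0]}\supset D_l^{[1]}\supset\cdots$ and a matching chain of tangency notions. Theorem 3.1 says that a constraint of codimension $d_j$ enters the multiplier rule through $D_l^{[d_j]}H_j$, provided the approximation of $Q$ is tangent of order $\sum_j d_j$. As in [15], the linearized problem, or the part of it that is used, must be convex.

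All the new derivatives equal $D_l$ when the values are linearly locally contractible. This covers closed convex values, their uniformly bi-Lipschitz images, and uniform Lipschitz retracts. Optimal position and the conditions on sense disappear. The rule (1) in Banach spaces follows from the case of codimension zero, and Halkin's rule follows from the single-valued case.

The topological ideas are classical. Our limits are modelled on Whyburn's regular convergence [24] and Michael's equi-locally connected families [18]. Chains are lifted as in the theorems of Vietoris-Begle [2] and Eilenberg-Montgomery [10], and constraints are combined by the Lusternik-Schnirelmann cup product argument.

Section 2 introduces the derivatives. Section 3 contains the first-order rule, a set-valued Lyusternik theorem, and the sharpness results. Section 4 gives the second-order rule.

## 2. Preliminaries

We write $\mathbb P:=(0,\infty)$ and denote closed balls by $B(w,r)$. Products carry the maximum norm. The set $L^*$ consists of the continuous linear functionals that are nonnegative on $L$. For $R:X\rightrightarrows W$ we put $R[C]^-:=\{x\mid R(x)\cap C\ne\emptyset\}$.

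The contingent cone $T(Q,\bar x)$ consists of the $x$ such that, for some sequence $\lambda_\nu\downarrow0$, there are $x_\nu\to x$ with $\bar x+\lambda_\nu x_\nu\in Q$. Requiring this for every such sequence gives the adjacent cone $T^\flat(Q,\bar x)$. We write $x\in IT(Q,\bar x)$ if $\bar x+(0,r)B(x,r)\subset Q$ for some $r>0$. For $\bar w\in R(\bar x)$ and $\lambda_\nu\downarrow0$, set

$$Q_\nu:=\frac{Q-\bar x}{\lambda_\nu},\qquad R_\nu(x):=\frac{R(\bar x+\lambda_\nu x)-\bar w}{\lambda_\nu}.\tag{2}$$

Following Penot [20], $w\in D_lR(\bar x,\bar w)(x)$ means that $\operatorname{dist}(w,R_\nu(x_\nu))\to0$ whenever $\lambda_\nu\downarrow0$ and $x_\nu\to x$.

**Definition 2.1.** (a) A convex set $D\subset W$ has *codimension* $k<\infty$ if some continuous linear surjection $\pi:W\to\mathbb R^k$ is constant on $D$, and $D$ has nonempty interior $\operatorname{ri}(D)$ relative to the corresponding level set of $\pi$.

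(b) The map $R$ is *upper semicontinuous around* $(\bar x,\bar w)$ if, for some $\rho>0$, the set $R[C]^-\cap B(\bar x,\rho)$ is closed for every closed $C\subset B(\bar w,\rho)$.

Convex sets with interior points have codimension zero. Ordinary upper semicontinuity near $\bar x$ implies (b). If $\dim W<\infty$, every nonempty convex set satisfies (a), and every map with closed graph satisfies (b).

Fix a coefficient field. We write $\mathsf H_q$, $\widetilde{\mathsf H}_q$ and $\mathsf H^q$ for singular homology, reduced homology and cohomology; see [12, 19] for the standard facts used below.

**Definition 2.2.** For $A\subset A'\subset W$ and $k\ge0$, we write $A\prec_kA'$ if every open $O'\supset A'$ contains an open $O\supset A$ such that $\widetilde{\mathsf H}_q(O)\to\widetilde{\mathsf H}_q(O')$ is zero for $0\le q<k$.

**Remark 2.3.** The relation persists when $A$ is shrunk or $A'$ is enlarged. It holds for all $k$ if $A$ is closed and contractible inside $A'$. Indeed, by Dugundji's extension theorem [8], the contraction extends to a homotopy $W\times[0,1]\to W$ from the identity to a constant. The points whose tracks stay in $O'$ form the required open set $O$.

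**Definition 2.4.** (a) Given maps $R_\nu:X\rightrightarrows W$, we write $(x,w)\in\operatorname{Li}_kR_\nu$ if for each $\varepsilon>0$ there are $\delta\in(0,\varepsilon]$, $\gamma>0$ and $\nu_0$ such that

$$\emptyset\ne R_\nu(x')\cap B(w,\delta)\ \prec_k\ R_\nu(x')\cap B(w,\varepsilon)\qquad\text{for all }x'\in B(x,\gamma),\ \nu\ge\nu_0.$$

For sets $Q_\nu\subset X$, the set $\operatorname{Li}_kQ_\nu\subset X$ is defined by viewing the $Q_\nu$ as constant maps.

(b) We write $w\in D_l^{[k]}R(\bar x,\bar w)(x)$ if the maps (2) satisfy $(x,w)\in\operatorname{Li}_kR_\nu$ for every sequence $\lambda_\nu\downarrow0$.

(c) A convex set $L$ is *$k$-tangent* to $Q$ at $\bar x$ if, for any $k+1$ points of $L$, there is a sequence $\lambda_\nu\downarrow0$ such that their convex hull lies in $\operatorname{Li}_kQ_\nu$, with $Q_\nu$ as in (2).

A family of closed sets $V\subset W$ is called *linearly contractible near $\bar w$* if there are $\kappa\ge1$ and $\rho>0$ with the following property. For every member $V$, every $w\in B(\bar w,\rho)$ and every $r\in(0,\rho]$, the set $V\cap B(w,r)$ is empty or contractible inside $V\cap B(w,\kappa r)$.

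**Proposition 2.5.** *Let $L$ be convex and $k\geq 0$.*

(a) *We have $D_l^{[0]}R=D_lR$, and $L$ is $0$-tangent exactly when $L\subset T(Q,\bar x)$.*

(b) *If the values $R(x)$, for $x$ near $\bar x$, form a linearly contractible family near $\bar w$, then $D_l^{[k]}R(\bar x,\bar w)=D_lR(\bar x,\bar w)$.*

(c) *The same equality holds if $R(\bar x)=\{\bar w\}$, $\operatorname{diam}R(x)=o(\|x-\bar x\|)$, and $R(x)\prec_kR(x)$ for $x$ near $\bar x$.*

(d) *The set $L$ is $k$-tangent if $L\subset IT(Q,\bar x)$. It is also $k$-tangent if $L\subset T^\flat(Q,\bar x)$ and $Q$ is linearly contractible near $\bar x$.*

*Proof.* The relation $\prec_0$ is inclusion, so (a) restates the sequential definitions.

Let $w\in D_lR(\bar x,\bar w)(x)$ and $\varepsilon>0$. In (b), take $\delta=\varepsilon/\kappa$. For $x'$ near $x$ and large $\nu$, the closed set $R_\nu(x')\cap B(w,\delta)$ is nonempty by (a). It is contractible inside $R_\nu(x')\cap B(w,\varepsilon)$, because translations and dilations preserve $\kappa$. Now use Remark 2.3. In (c), take $\delta=\varepsilon$, since the whole set $R_\nu(x')$ eventually lies in $B(w,\varepsilon)$.

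In the first case of (d), $Q_\nu$ eventually contains a fixed ball around the given point of $L$. The second case is proved like (b). ■

**Remark 2.6.** Closed convex sets are linearly contractible with $\kappa=1$. Their images under $c$-bi-Lipschitz homeomorphisms of $W$ are linearly contractible with $\kappa=c^2$.

Next, suppose that a continuous map $\varrho$ from a neighborhood of $\bar w\in V$ into a closed set $V$ satisfies $\|\varrho(w)-w\|\le c\operatorname{dist}(w,V)$. Composing a linear contraction with $\varrho$ gives $\kappa=1+c$. This covers Lipschitz neighborhood retracts and Euclidean sets of positive reach.

It also covers the zero set of a $C^1$ map $g$ between Banach spaces near a zero with surjective derivative. If $\beta$ is a Bartle-Graves right inverse of that derivative, the iteration $x\mapsto x-\beta(g(x))$ locally at least halves $\|g\|$, and so converges uniformly to such a map $\varrho$. Thus $Q$ may be given by a regular smooth equation with infinite-dimensional range.

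## 3. First-Order homological Dubovitskii-Milyutin approach

An inequality involving a set of numbers is understood to hold for each of its elements.

**Theorem 3.1.** *Let $(\bar x,\bar y)$ be a local weak minimizer of $(P)$, and let $\bar z_i\in G_i(\bar x)\cap-C_i$ and $\bar w_j\in H_j(\bar x)\cap-D_j$. Assume that each $D_j$ has finite codimension $d_j$, and that $H_j$ is upper semicontinuous around $(\bar x,\bar w_j)$ whenever $d_j\geq1$. Put $d:=\sum_jd_j$ and let $L$ be $d$-tangent to $Q$ at $\bar x$. Let $\mathcal M$ be any convex set of tuples $(x,y,(z_i),(w_j))$ satisfying*

$$x\in L,\quad y\in D_lF(\bar x,\bar y)(x),\quad z_i\in D_lG_i(\bar x,\bar z_i)(x),\quad w_j\in D_l^{[d_j]}H_j(\bar x,\bar w_j)(x).$$

*Then there are $t\in K^*$, $u_i\in C_i^*$ and $v_j\in(D_j+\bar w_j)^*$, not all zero, such that $u_i(\bar z_i)=0$ and*

$$t(y)+\sum_iu_i(z_i)+\sum_jv_j(w_j)\ge0\quad\text{on }\mathcal M.$$

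*In particular, suppose that the values of each $H_j$ near $\bar x$ are linearly contractible near $\bar w_j$, and that the lower Dini derivatives of all the maps have convex graphs. Then the multipliers can be chosen so that, for all $x\in L$,*

$$t\circ D_lF(\bar x,\bar y)(x)+\sum_iu_i\circ D_lG_i(\bar x,\bar z_i)(x)+\sum_jv_j\circ D_lH_j(\bar x,\bar w_j)(x)\ \ge\ 0.$$

The proof takes several steps. A *ladder* is a tuple $\mathbf r=(r_0,\dots,r_k)$ of positive numbers with $2r_q\le r_{q+1}$. A set $A$ is *$\mathbf r$-acyclic at $w$* if

$$A\cap B(w,r_0)\ne\emptyset\quad\text{and}\quad A\cap B(w,2r_q)\prec_kA\cap B(w,r_{q+1})\quad(0\le q<k).$$

**Lemma 3.2.** *Let $\Gamma\subset\operatorname{Li}_kR_\nu$ be compact and $\varepsilon>0$. There are a ladder $\mathbf r$ with $r_k=\varepsilon$, a number $\gamma>0$ and an index $\nu_0$ such that $R_\nu(x')$ is $\mathbf r$-acyclic at $w$ whenever $(x,w)\in\Gamma$, $x'\in B(x,\gamma)$ and $\nu\ge\nu_0$.*

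*Proof.* Fix $\eta>0$ and apply Definition 2.4(a), with $\eta/2$, at each point of $\Gamma$. Choose finitely many points $(x_i,w_i)$, with constants $\delta_i,\gamma_i$, such that the sets $B(x_i,\gamma_i/2)\times B(w_i,\delta_i/2)$ cover $\Gamma$. Put $\delta(\eta):=\min_i\delta_i/2$. If $(x,w)$ lies in the $i$-th set, then

$$B(w,\delta(\eta))\subset B(w_i,\delta_i)\subset B(w_i,\eta/2)\subset B(w,\eta).$$

Hence, for $\|x'-x\|\le\min_i\gamma_i/2$ and large $\nu$, uniformly on $\Gamma$,

$$R_\nu(x')\cap B(w,\delta(\eta))\prec_kR_\nu(x')\cap B(w,\eta)\neq\emptyset.$$

Set $r_k:=\varepsilon$ and $r_q:=\delta(r_{q+1})/2$, and use this for $\eta=r_k,\dots,r_0$. ■

**Lemma 3.3.** *Let $(\Pi,\Pi_0)$ be a compact polyhedral pair with $\dim\Pi\le k$, let $a:\Pi\to W$ be continuous, and let $\mathbf r$ be a ladder with $r_k=\varepsilon$. Let $\Phi:\Pi\rightrightarrows W$ and an open set $O\subset W$ satisfy, for each $p\in\Pi$:*

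(i) *$\Phi(p)$ is $\mathbf r$-acyclic at $a(p)$;*

(ii) *$\Phi[C]^-$ is closed for every closed $C\subset B(a(p),\varepsilon)$;*

(iii) *$\Phi(p)\cap B(a(p),\varepsilon)\subset O$.*

*Put $\mathcal T:=\{(p,w)\in\Pi\times O\mid\|w-a(p)\|<3\varepsilon\}$ and $\mathcal T_0:=\mathcal T\cap(\Pi_0\times W)$. Then the projection induces a surjection $\mathsf H_k(\mathcal T,\mathcal T_0)\to\mathsf H_k(\Pi,\Pi_0)$.*

*Proof.* Put $\Phi_q(p):=\Phi(p)\cap B(a(p),r_q)$. For $q=k,\dots,0$ we choose, for each $p$, a closed neighborhood $N_p^q$ of $p$ and an open set $V_p^q\supset\Phi_q(N_p^q)$. We then retain finitely many $p$ for which the interiors of the $N_p^q$ cover $\Pi$. For a nonempty set $\sigma$ contained in a retained $N^q_p$, we define the open set

$$V^q(\sigma):=\bigcap\{V_p^q\mid p\text{ retained},\ \sigma\subset N_p^q\}\ \supset\ \Phi_q(\sigma).$$

For $q=k$, take $V_p^k:=O\cap\operatorname{int}B(a(p),2\varepsilon)$, and choose $N_p^k$ so that $\|a-a(p)\|<\varepsilon$ on it. Then $\sigma\times V^k(\sigma)\subset\mathcal T$.

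Let $q<k$. By (i), there is an open set $V_p^q$ with

$$\Phi(p)\cap B(a(p),2r_q)\subset V_p^q\subset V^{q+1}(\{p\}),$$

where the second inclusion is zero on $\widetilde{\mathsf H}_q$. Using (ii), choose $N_p^q$ so small that it misses $\Phi[B(a(p),2r_q)\setminus V_p^q]^-$ and that $\|a-a(p)\|\le r_q$ on it. This gives $\Phi_q(N_p^q)\subset V_p^q$. We also require $N^q_p$ to miss every retained $N_{p'}^{q+1}$ that does not contain $p$. Then, whenever $\sigma\subset N_p^q$ and $V^{q+1}(\sigma)$ is defined,

$$V_p^q\subset V^{q+1}(\{p\})\subset V^{q+1}(\sigma).\tag{3}$$

Triangulate $(\Pi,\Pi_0)$ so finely that every simplex lies in a retained neighborhood of each level. By (3), $V^0(\sigma)\subset\dots\subset V^k(\sigma)$ for every simplex $\sigma$.

We construct a chain map $\varphi$ that sends each oriented $q$-simplex $\sigma$ to a singular chain in $\sigma\times V^q(\sigma)\subset\mathcal T$. Send a vertex $p$ to any point of $\{p\}\times\Phi_0(p)$. If $\sigma$ is a $(q+1)$-simplex in a retained $N_p^q$, then $\varphi(\partial\sigma)$ is a reduced $q$-cycle in $\sigma\times V_p^q$. By (3) and the contractibility of $\sigma$, it bounds a chain in $\sigma\times V^{q+1}(\sigma)$. We take that chain as $\varphi(\sigma)$.

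The map $\varphi$ sends chains of $\Pi_0$ into $\mathcal T_0$. Its composition with the projection preserves augmentation and is carried by $\sigma\mapsto\sigma$. By the acyclic carrier theorem, this composition induces the canonical isomorphism from the simplicial to the singular homology of $(\Pi,\Pi_0)$. ■

From now on $\alpha$ runs through a finite index set, and $\pi_\alpha:E_\alpha\to\mathbb R^{k_\alpha}$ are continuous linear surjections on normed spaces. We put $E:=\prod E_\alpha$, $d:=\sum k_\alpha$ and $\pi:=\prod\pi_\alpha:E\to\mathbb R^d$. The next result replaces the assumption of optimal position.

**Proposition 3.4.** *Let $\Sigma\subset\mathbb R^d$ be a $d$-simplex with $0$ in its interior. Let $\xi:\Sigma\to X$ and $a=(a_\alpha):\Sigma\to E$ be continuous, with $\pi a(p)=p$. Let $Q_\nu\subset X$ and $R_{\alpha,\nu}:X\rightrightarrows E_\alpha$ satisfy:*

(i) *$\xi(p)\in\operatorname{Li}_dQ_\nu$ and $(\xi(p),a_\alpha(p))\in\operatorname{Li}_{k_\alpha}R_{\alpha,\nu}$ for all $p$ and $\alpha$;*

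(ii) *if $k_\alpha\ge1$ and $\rho>0$, then for all large $\nu$ the set $R_{\alpha,\nu}[C]^-\cap B(0,\rho)$ is closed for every closed $C\subset B(0,\rho)$.*

*Then, for every $\varepsilon>0$ and all large $\nu$, there are $p\in\Sigma$ and $x\in Q_\nu\cap B(\xi(p),\varepsilon)$ such that, for all $\alpha$,*

$$R_{\alpha,\nu}(x)\cap\ker\pi_\alpha\cap B(a_\alpha(p),2\varepsilon)\ne\emptyset.\tag{4}$$

*Proof.* Decrease $\varepsilon$ so that every $p=(p_\alpha)\in\partial\Sigma$ has a component with $\|p_\alpha\|>3\varepsilon\|\pi_\alpha\|$. Lemma 3.2 gives $\gamma\in(0,\varepsilon]$ and ladders $\mathbf r^\alpha$ ending with $r^\alpha_{k_\alpha}=\varepsilon$ such that, for large $\nu$, the set $R_{\alpha,\nu}(x)$ is $\mathbf r^\alpha$-acyclic at $a_\alpha(p)$ for all $(p,x)$ in

$$\mathcal N:=\{(p,x)\in\Sigma\times X\mid\|x-\xi(p)\|\le\gamma\}.$$

It also gives a ladder $\mathbf r$ ending with $r_d=\gamma/3$ such that, for large $\nu$, the set $Q_\nu$ is $\mathbf r$-acyclic at every $\xi(p)$. Fix $\nu$ so large that these statements hold, and that (ii) holds for a radius $\rho$ exceeding $\max\|\xi\|+\max\|a\|+2\varepsilon$.

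If $k_\alpha=0$, then (4) holds on all of $\mathcal N$. This settles the case $d=0$. For $d\geq1$ it allows us to discard these indices.

*Step 1: lifting the simplex.* Let $\mathcal Z_\alpha$ be the closure of

$$\{(p,x)\in\mathcal N\mid R_{\alpha,\nu}(x)\cap\ker\pi_\alpha\cap B(a_\alpha(p),\varepsilon)\neq\emptyset\}.$$

On $\mathcal Z_\alpha$ we have $\|p_\alpha\|\le\varepsilon\|\pi_\alpha\|$. Each $(p,x)\in\mathcal Z_\alpha$ also satisfies (4), by (ii) applied to $C=\ker\pi_\alpha\cap B(a_\alpha(p),2\varepsilon)$.

Since $\Sigma$ is compact, the projection of $\bigcap_\alpha\mathcal Z_\alpha$ to $X$ is closed. Suppose the conclusion fails. Then the complement $O$ of this projection contains $Q_\nu$. Apply Lemma 3.3 to $(\Sigma,\partial\Sigma)$, the function $\xi$, the constant map $Q_\nu$ and the set $O$. We obtain a pair $(\mathcal T,\mathcal T_0)$ with $\mathcal T\subset\mathcal N\setminus\bigcap_\alpha\mathcal Z_\alpha$ such that $f(p,x):=p$ induces a surjection

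$$f_*:\mathsf H_d(\mathcal T,\mathcal T_0)\to\mathsf H_d(\Sigma,\partial\Sigma)\cong\mathsf H_d(\mathbb R^d,\mathbb R^d\setminus\{0\}).\tag{5}$$

Define the following open subsets of $\mathcal T$:

$$U_\alpha:=\mathcal T\setminus\mathcal Z_\alpha,\qquad A_\alpha:=\{(p,x)\in\mathcal T\mid\|p_\alpha\|>3\varepsilon\|\pi_\alpha\|\}.$$

Then $A_\alpha\subset U_\alpha$, the $U_\alpha$ cover $\mathcal T$, and the $A_\alpha$ cover $\mathcal T_0$.

*Step 2: a single constraint.* Fix $\alpha$, and write $k=k_\alpha$ and $f_\alpha(p,x):=p_\alpha$. We claim that

$$f_{\alpha*}:\mathsf H_k(U_\alpha,A_\alpha)\to\mathsf H_k(\mathbb R^k,\mathbb R^k\setminus\{0\})\quad\text{is zero.}\tag{6}$$

Every class on the left has the form $g_*\beta$, where $g=(g',g''):(\Pi,\Pi_0)\to(U_\alpha,A_\alpha)$ is a continuous map on a compact polyhedral pair of dimension at most $k$. Apply Lemma 3.3 to $\Phi=R_{\alpha,\nu}\circ g''$, the function $a_\alpha\circ g'$, and the open set $E_\alpha\setminus\ker\pi_\alpha$. Its condition (iii) holds because $g$ avoids $\mathcal Z_\alpha$. Thus $\beta$ is the projection of a class $\beta'$ of the resulting pair $(\mathcal T',\mathcal T_0')$.

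For $(\omega,e)\in\mathcal T'$ we have

$$\|\pi_\alpha e-f_\alpha(g(\omega))\|=\|\pi_\alpha(e-a_\alpha(g'(\omega)))\|<3\varepsilon\|\pi_\alpha\|,$$

while $\|f_\alpha(g(\omega))\|>3\varepsilon\|\pi_\alpha\|$ on $\mathcal T_0'$. Hence $(\omega,e)\mapsto f_\alpha(g(\omega))$ and $(\omega,e)\mapsto\pi_\alpha e$ are linearly homotopic as maps of pairs into $(\mathbb R^k,\mathbb R^k\setminus\{0\})$. The second map omits $0$ on all of $\mathcal T'$, so it annihilates $\beta'$. Therefore $f_{\alpha*}g_*\beta=0$, which proves (6).

*Step 3: all constraints together.* Let $\tau_\alpha$ generate $\mathsf H^{k_\alpha}(\mathbb R^{k_\alpha},\mathbb R^{k_\alpha}\setminus\{0\})$, and put $\theta_\alpha:=f_\alpha^*\tau_\alpha\in\mathsf H^{k_\alpha}(\mathcal T,A_\alpha)$. Over a field, (6) implies that $\theta_\alpha$ restricts to zero on $(U_\alpha,A_\alpha)$. By the exact sequence of the triple, $\theta_\alpha$ comes from $\mathsf H^{k_\alpha}(\mathcal T,U_\alpha)$.

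All the subsets involved are open, so relative cup products are defined. The product of the $\theta_\alpha$ in $\mathsf H^d(\mathcal T,\bigcup A_\alpha)$ comes from $\mathsf H^d(\mathcal T,\bigcup U_\alpha)=0$, and hence vanishes. On the other hand, it equals $f^*\tau$, where the cross product $\tau$ of the $\tau_\alpha$ generates $\mathsf H^d(\mathbb R^d,\mathbb R^d\setminus\{0\})$. By (5), its restriction to $(\mathcal T,\mathcal T_0)$ is nonzero. This is a contradiction. ■

**Lemma 3.5.** *Let $\mathcal M\subset X\times E$ be nonempty and convex, with projection $\mathcal M_E$ to $E$.*

(a) *Suppose $0\in\operatorname{int}\pi(\mathcal M_E)$, $(x^0,e^0)\in\mathcal M$, $\pi e^0=0$ and $\varepsilon>0$. Then there are a $d$-simplex $\Sigma$ with $0$ in its interior and an affine map $(\xi,a):\Sigma\to\mathcal M\cap B((x^0,e^0),\varepsilon)$ with $\pi a(p)=p$.*

(b) *Let $\mathcal A$ be a nonempty convex open subset of the space $\ker\pi$. If no nonzero $\ell\in E^*$ satisfies $\inf\ell(\mathcal M_E)\ge\sup\ell(\mathcal A)$, then $0\in\operatorname{int}\pi(\mathcal M_E)$ and $\mathcal M_E\cap\mathcal A\ne\emptyset$.*

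*Proof.* If $0\in\operatorname{int}\pi(\mathcal M_E)$, choose a $d$-simplex $\Sigma'\subset\pi(\mathcal M_E)$ with $0$ in its interior. Lifting its vertices gives an affine map $\psi=(\psi_X,\psi_E):\Sigma'\to\mathcal M$ with $\pi\psi_E(p)=p$. For (a), take a small $\mu>0$ and put

$$\Sigma:=\mu\Sigma',\qquad(\xi,a)(p):=(1-\mu)(x^0,e^0)+\mu\psi(p/\mu).$$

For (b), if $0\notin\operatorname{int}\pi(\mathcal M_E)$, then separation in $\mathbb R^d$, composed with $\pi$, produces an excluded functional $\ell$. Hence $\psi$ exists. The convex set $\mathcal M_E-\mathcal A$ contains the nonempty open set

$$\{e\in E\mid\pi e\in\operatorname{int}\Sigma',\ \psi_E(\pi e)-e\in\mathcal A\}.$$

If $\mathcal M_E-\mathcal A$ did not contain $0$, separation would again produce an excluded $\ell$. ■

A finite family of triples $(R_\alpha,\bar e_\alpha,\Theta_\alpha)$ is called *admissible* if:

- $\Theta_\alpha\subset E_\alpha$ is convex of codimension $k_\alpha$, with associated map $\pi_\alpha$;
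- $R_\alpha:X\rightrightarrows E_\alpha$ and $\bar e_\alpha\in R_\alpha(\bar x)\cap\Theta_\alpha$;
- $R_\alpha$ is upper semicontinuous around $(\bar x,\bar e_\alpha)$ whenever $k_\alpha\ge1$.

The set $\mathcal A_\alpha:=\mathbb P\cdot(\operatorname{ri}(\Theta_\alpha)-\bar e_\alpha)$ is then a nonempty convex cone, open in $\ker\pi_\alpha$. We can now prove a Lyusternik theorem for set-valued maps.

**Theorem 3.6.** *Let the family be admissible, and let $L$ be $d$-tangent to $Q$ at $\bar x$. Let $\mathcal M$ be a convex set of pairs $(x,e)$ with $x\in L$ and $e_\alpha\in D_l^{[k_\alpha]}R_\alpha(\bar x,\bar e_\alpha)(x)$, and suppose that $0\in\operatorname{int}\pi(\mathcal M_E)$. If $(x^0,e^0)\in\mathcal M$ and $e_\alpha^0\in\mathcal A_\alpha$ for all $\alpha$, then*

$$x^0\in T\Big(Q\cap\bigcap_\alpha R_\alpha[\operatorname{ri}(\Theta_\alpha)]^-,\ \bar x\Big).\tag{7}$$

*Proof.* Since $\bar e_\alpha\in\Theta_\alpha$ and $e_\alpha^0\in\mathcal A_\alpha$, convexity gives, for all small $\varepsilon,\lambda>0$,

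$$\bar e_\alpha+\lambda\big(B(e_\alpha^0,3\varepsilon)\cap\ker\pi_\alpha\big)\subset\operatorname{ri}(\Theta_\alpha).\tag{8}$$

Take $(\xi,a)$ from Lemma 3.5(a). The set $\xi(\Sigma)$ is the convex hull of $d+1$ points of $L$, so it lies in $\operatorname{Li}_dQ_\nu$ for some sequence $\lambda_\nu\downarrow0$. Proposition 3.4 applies to the rescalings (2). For large $\nu$ it gives $x_\nu\in Q_\nu\cap B(x^0,2\varepsilon)$ such that every $R_{\alpha,\nu}(x_\nu)$ meets $B(e_\alpha^0,3\varepsilon)\cap\ker\pi_\alpha$. By (8), the point $\bar x+\lambda_\nu x_\nu$ belongs to the intersection in (7). Since $\varepsilon$ can be arbitrarily small, (7) follows. ■

*Proof of Theorem 3.1.* If $\mathcal M$ is empty, take any nonzero $t\in K^*$ and let the other multipliers vanish. Otherwise, consider the admissible family

$$(F,\bar y,\bar y-K),\qquad(G_i,\bar z_i,-C_i),\qquad(H_j,\bar w_j,-D_j),\tag{9}$$

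whose codimensions are $0$, $0$ and $d_j$. By local weak minimality, the intersection in (7) misses a neighborhood of $\bar x$, so (7) holds for no $x^0$. Theorem 3.6 and Lemma 3.5(b), with $\mathcal A=\prod\mathcal A_\alpha$, therefore give a nonzero $\ell=(t,(u_i),(v_j))$ with $\inf\ell(\mathcal M_E)\ge\sup\ell(\mathcal A)$.

Each $\mathcal A_\alpha$ is a cone, so the supremum is zero and each component $\ell_\alpha$ is nonpositive on $\mathcal A_\alpha$. By density, $\ell_\alpha$ is nonpositive on $\Theta_\alpha-\bar e_\alpha$. This means that $t\in K^*$, $u_i\in(C_i+\bar z_i)^*$ and $v_j\in(D_j+\bar w_j)^*$. As $C_i$ is a cone containing $-\bar z_i$, we get $u_i\in C_i^*$ and $u_i(\bar z_i)=0$.

For the last assertion, use Proposition 2.5(b) and let $\mathcal M$ consist of all the permitted tuples. ■

Optimal position can now be proved instead of assumed. Recall that cones $M_j^*$ are of the *opposite sense* if $\sum_jv_j=0$ for some $v_j\in M_j^*$, not all zero.

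**Corollary 3.7.** *Let $\dim X<\infty$, let the closed sets $\Omega_j\ni\bar x$ be linearly contractible near $\bar x$, and let $M_j\subset T^\flat(\Omega_j,\bar x)$ be convex cones containing $0$. Then either the $M_j^*$ are of the opposite sense, or $\bigcap_jM_j\subset T(\bigcap_j\Omega_j,\bar x)$.*

*Proof.* Take $Q=L=X$, the triples $(x\mapsto\Omega_j-x,\ 0,\ \{0\})$, and

$$\mathcal M=\{(x,(m_j-x)_j)\mid x\in X,\ m_j\in M_j\}.$$

This choice is permitted by Proposition 2.5. If the convex cone $\mathcal M_E$ differs from $X^n$, a nonzero functional that is nonnegative on it shows that the $M_j^*$ are of the opposite sense. Otherwise, Theorem 3.6 applies to $(x,0)$ for each $x\in\bigcap_jM_j$. ■

**Remark 3.8.** We deduce [15, Theorem 3.2] for complete $X$, with no restriction on the $D_j$. Its hypotheses give the following:

- a nonempty open convex cone $L\subset IT(Q,\bar x)$;
- convex cones $M_j=T(\Omega_j,\bar x)$ with $M:=\bigcap_jM_j=T(\bigcap_j\Omega_j,\bar x)$, whose duals are of the same or of the opposite sense;
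- derivatives $D_lF$ and $D_lG_i$ with convex graphs, under which weak inverse images of open cones are open.

In the opposite sense case, (1) holds with $s$, $t$ and the $u_i$ equal to zero. In the same sense case, bounded subsets of $\sum_jM_j^*$ have bounded decompositions. By the Krein-Šmulian theorem this sum is weak\* closed, so it equals $M^*$ (compare [23]). It therefore suffices to find $v\in M^*$ in place of $\sum_jv_j$.

Let $\Delta$ be the common domain of the derivatives. It is an open convex cone, and we may assume it nonempty because (1) is vacuous outside it. If $L\cap M\cap\Delta=\emptyset$, the classical theorem [7] gives $s\in L^*$ and $v\in M^*$, not both zero, with $s+v\le0$ on $\Delta$. This is (1) with $t=0$ and $u_i=0$.

Otherwise, absorb the constraints $H_j$ into $Q$. Since $L\cap M\subset T(Q\cap\bigcap_j\Omega_j,\bar x)$, Theorem 3.1 applies with $d=0$. It gives $(t,(u_i))\ne0$ such that the sum $\phi$ of the positively homogeneous convex functions $\inf t\circ D_lF$ and $\inf u_i\circ D_lG_i$ is nonnegative on $L\cap M$. Each summand is finite at one point of its open domain, hence throughout that domain.

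If the summand of some nonzero multiplier is nonnegative everywhere, that multiplier alone satisfies (1). If not, every summand is bounded above on a nonempty open set, so $\phi$ is continuous on $\Delta$. The sandwich theorem then gives a linear minorant of $\phi$ in $(L\cap M)^*=L^*+M^*$, which is (1).

Completeness is not stated in [15], but it is needed. Let $\chi$ be a discontinuous linear functional on $\ell^2$, and let

$$X=\{(\chi(a)+\chi(b),a,b)\}\subset\mathbb R\times\ell^2\times\ell^2.$$

Minimize the first coordinate subject to $a=0$ and $b=0$, with $Q=L=X$. Since the graph of $\chi$ is dense, the two dual cones are $\{0\}\times\ell^2\times\{0\}$ and $\{0\}\times\{0\}\times\ell^2$. All the hypotheses hold, yet (1) forces every multiplier to vanish.

**Example 3.9.** For $x=(r,\zeta)\in\mathbb R\times\mathbb C$, put $g(x)=\zeta|\zeta|^2/(|\zeta|^2+r^4)$, with $g(0)=0$. Let $D=\{0\}\subset\mathbb C$ and

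$$H(x)=\{g(x)e^{\mathrm i\theta\|x\|}\mid\theta\in\operatorname{Sgn}(\operatorname{Im}\zeta)\},\qquad\text{where }\operatorname{Sgn}(0)=[-1,1].$$

The graph is closed and $|g(x)-\zeta|\le r^2/2$. Near $0$, the values are points or circular arcs of diameter $O(\|x\|^2)$. Proposition 2.5(c) gives $D_l^{[2]}H(0,0)(r,\zeta)=\{\zeta\}$, so Theorem 3.1 applies with this derivative. However, $H$ has nonconvex values and no continuous selection near $0$. It is not metrically subregular either: the point $x=(r,r^3)$, $r>0$, is at distance $r^3$ from the solution set, while $\operatorname{dist}(0,H(x))\le r^5$.

We turn to the sharpness of Theorem 3.1.

**Example 3.10.** *No degree can be omitted.* Fix $0\le q<d$, and for $w\in\mathbb R^d$ let $w'$ consist of its first $q+1$ coordinates. Take $K=[0,\infty)$.

(a) Minimize $x\in\mathbb R$ subject to $0\in H(x):=\{w\in\mathbb R^d\mid\|w'\|\ge x^2\}$. Only $x=0$ is feasible, and the rescaled values are $\{w\mid\|w'\|\ge\lambda_\nu x^2\}$.

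For bounded $x$ and large $\nu$, such a value meets a sufficiently small ball around a given point in a cube, or in a set homeomorphic to the product of $S^q$ and a cube. These sets are compact neighborhood retracts without reduced homology outside degree $q$. Hence every $(x,w)$ satisfies Definition 2.4(a) in all degrees other than $q$. But $tx+v(w)\ge0$ on $\mathbb R\times\mathbb R^d$ forces $(t,v)=0$. In particular, $D_l^{[d_j]}$ cannot be replaced by $D_l^{[d_j-1]}$.

(b) Let $Q$ be the graph of this map $H$. Minimize $x$ over $(x,w)\in Q$, subject to the $d$ scalar equations $w_j=0$. Small balls eventually meet $Q_\nu$ in sets of the two types above or, if the center has $x=0$ and $w'=0$, in star-shaped sets. So $L=\mathbb R\times\mathbb R^d$ satisfies the tangency condition in all degrees other than $q$, and again there are no nontrivial multipliers. Thus $Q$ needs every degree below the *sum* of the codimensions.

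**Proposition 3.11.** *Let $W$ be a separable Banach space, let $D\subset W$ be closed and convex but not of finite codimension in the sense of Definition 2.1, and let $\bar w\in-D$. There is a continuous quadratic map $h:\mathbb R\times\ell^2\to W$ with $h(0)=\bar w$ such that $0$ minimizes $r$ subject to $h(r,x)\in-D$, while $tr+v(h'(0)(r,x))\ge0$ for all $(r,x)$ implies $(t,v)=0$.*

*Proof.* We use the following result of Borwein, Lucet and Mordukhovich [6]. A closed convex set whose sum with a compact convex set has an interior point is compactly epi-Lipschitzian, and therefore has finite codimension in our sense.

Put $D':=-D-\bar w\ni0$. Choose a compact operator $\Lambda:\ell^2\to W$ with dense range, and let $C$ be the image of the closed unit ball, which is compact. The closed set $D'+C$ has empty interior. By Baire's theorem, there is $e\notin\bigcup_{k\geq1}k(D'+C)$. Define

$$h(r,x):=\bar w-\Lambda x+r^2e.$$

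Feasibility means $r^2e\in D'+\Lambda x$, which forces $r=0$. Finally, $tr-v(\Lambda x)\ge0$ for all $(r,x)$ gives $t=0$ and, by density, $v=0$. ■

## 4. Second-Order homological Dubovitskii-Milyutin approach

Proposition 3.4 does not depend on how the data are rescaled, so it also yields second-order rules. Let $(R_\alpha,\bar e_\alpha,\Theta_\alpha)$ be the family (9), assumed admissible. Fix directions $\bar u\in X$ and $\dot e_\alpha\in E_\alpha$, and sequences $s_\nu,t_\nu\downarrow0$.

**Definition 4.1.** Put

$$Q_\nu^2:=\frac{Q-\bar x-s_\nu\bar u}{s_\nu t_\nu},\qquad R_{\alpha,\nu}^2(x):=\frac{R_\alpha(\bar x+s_\nu\bar u+s_\nu t_\nu x)-\bar e_\alpha-s_\nu\dot e_\alpha}{s_\nu t_\nu}.$$

Let $\mathcal A_\alpha^2$ be the set of $b\in\ker\pi_\alpha$ such that, for some $\varepsilon>0$ and all large $\nu$,

$$\bar e_\alpha+s_\nu\dot e_\alpha+s_\nu t_\nu\big(B(b,3\varepsilon)\cap\ker\pi_\alpha\big)\subset\operatorname{ri}(\Theta_\alpha).\tag{10}$$

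The set $\mathcal A_\alpha^2$ is convex and open in $\ker\pi_\alpha$. It contains $\mathcal A_\alpha$ when $\dot e_\alpha\in\mathbb P\cdot(\Theta_\alpha-\bar e_\alpha)$.

**Theorem 4.2.** *Let $(\bar x,\bar y)$ be a local weak minimizer of $(P)$, let (9) be admissible, and let every $\mathcal A_\alpha^2$ be nonempty. Let $\mathcal M$ be a nonempty convex set of pairs $(x,e)$ with $x\in\operatorname{Li}_dQ_\nu^2$ and $(x,e_\alpha)\in\operatorname{Li}_{k_\alpha}R_{\alpha,\nu}^2$. Then there are $\ell_\alpha\in(\bar e_\alpha-\Theta_\alpha)^*$, not all zero, such that $\ell_\alpha(\dot e_\alpha)=0$ and*

$$\sum_\alpha\ell_\alpha(e_\alpha)\ \ge\ \sum_\alpha\sup\ell_\alpha(\mathcal A_\alpha^2)\qquad\text{for all }(x,e)\in\mathcal M.\tag{11}$$

*Proof.* Suppose that no nonzero functional satisfies (11). Lemma 3.5(b) gives $0\in\operatorname{int}\pi(\mathcal M_E)$ and a pair $(x^0,e^0)\in\mathcal M$ with $e_\alpha^0\in\mathcal A_\alpha^2$. Choose $\varepsilon$ so that (10) holds with $b=e_\alpha^0$ for all $\alpha$.

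Lemma 3.5(a) and Proposition 3.4 give, for large $\nu$, points $x_\nu\in Q_\nu^2\cap B(x^0,2\varepsilon)$ such that every $R_{\alpha,\nu}^2(x_\nu)$ meets $B(e_\alpha^0,3\varepsilon)\cap\ker\pi_\alpha$. By (10), the points $\bar x+s_\nu\bar u+s_\nu t_\nu x_\nu$ are feasible, and their images under $F$ meet $\bar y-\operatorname{int}(K)$. They converge to $\bar x$, which contradicts minimality. Thus (11) holds for some nonzero $(\ell_\alpha)$.

It remains to check the sign conditions, and we drop the index $\alpha$. Let $b\in\mathcal A^2$, $\theta\in\Theta$ and $\mu,\mu'\ge0$. Note that (10) forces $\dot e\in\ker\pi$. Form the convex combination of $\theta$, $\bar e$ and the left side of (10), with weights $\mu s_\nu t_\nu$, $\mu't_\nu$ and $1-\mu s_\nu t_\nu-\mu't_\nu$. For large $\nu$, the result lies in $\operatorname{ri}(\Theta)$ and equals $\bar e+s_\nu\dot e+s_\nu t_\nu B_\nu$. Here $B_\nu$ is a ball in $\ker\pi$ whose radius tends to $3\varepsilon$ and whose center tends to

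$$b+\mu(\theta-\bar e)-\mu'\dot e.$$

This limit therefore belongs to $\mathcal A^2$. By (11), $\ell$ is bounded above on $\mathcal A^2$, so $\ell(\theta-\bar e)\le0$ and $\ell(\dot e)\ge0$. Finally, (10) now gives $\ell(\dot e+t_\nu b)\le0$ for large $\nu$, so $\ell(\dot e)=0$. ■

**Remark 4.3.** For linearly contractible values, and for a linearly contractible set $Q$, the proof of Proposition 2.5(b) shows that $\operatorname{Li}_k=\operatorname{Li}_0$ for these rescalings as well.

If $s_\nu/t_\nu\to0$, then $\operatorname{Li}_0R_{\alpha,\nu}^2$ contains the graph of the second-order lower Dini asymptotic derivative of [15, Definition 4.3]. For such data, Theorem 4.2 is a multiplier rule of the kind asked for in [15, Remark 4.7]. If $\mathcal M$ is a cone, the left side of (11) is nonnegative. The choice $t_\nu=s_\nu/2$ gives a parabolic rule, in which the right side of (11) is the envelope-like term identified by Kawasaki [14].

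## 5. Concluding Remarks

For upper semicontinuous constraints of finite codimension, local acyclicity replaces optimal position and brings the derivatives of all the constraint maps into the multiplier rule. Each map needs the degrees below its own codimension, and the abstract constraint needs those below the total. Example 3.10 and Proposition 3.11 show that these requirements cannot be dropped from a general theorem. We do not claim that local acyclicity is necessary for an individual problem to have multipliers. Constraints of infinite codimension can be included only through $Q$, as in Remarks 2.6 and 3.8.
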